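# Comparing the polynomial-time detection and decoding thresholds of Reed-Muller codes on BMS channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under MAP decoding, the bit and block thresholds of Reed-Muller (RM) codes agree on every binary memoryless symmetric (BMS) channel. We ask how thresholds compare when the receiver is limited to polynomial time. We also add a much weaker task to the comparison: detecting that a random codeword, rather than a uniformly random word, was sent.

We show that detection is as hard as decoding, up to a small change in the order of the code. Suppose that a randomized polynomial-time algorithm detects RM$(n,v)$, of length $N=2^n$, with inverse-polynomial advantage, or beats the uncoded bit error probability by an inverse-polynomial amount. Then RM$(n,v-3\log_2 n-O(1))$ can be decoded in randomized polynomial time, on the same channel, with vanishing block error probability. The loss in rate tends to 0, so the polynomial-time detection, bit and block thresholds coincide on every noisy BMS channel. As an application, a polynomial-time decoder for order $v$ on one fixed noisy binary symmetric channel gives one for order $\Omega(v)-O(\log n)$ at every fixed crossover probability below $1/2$. These results are reductions, and they do not locate the common threshold.

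**Index Terms.** RM codes, bit threshold, block threshold, efficient decoding, search-to-decision reduction.

## I. Introduction

The Reed-Muller code RM$(n,v)$ consists of the evaluation vectors of the polynomials of degree at most $v$ on $\mathbb F_2^n$. Its length is $N=2^n$. After these codes were shown to achieve capacity on the erasure channel [1], Kudekar, Kumar, Mondelli, Pfister and Urbanke [2] asked when a guarantee on bits can be upgraded to a guarantee on blocks. They proved that, at constant rate on a BMS channel, a bit-MAP error probability of $N^{-\delta}$ forces the block-MAP error probability to vanish. Both thresholds are now known to equal capacity, by work of Reeves and Pfister for bits [3] and of Abbe and Sandon for blocks [4].

Much less is known about efficient decoders. Saptharishi, Shpilka and Volk [5] correct a fraction $1/2-o(1)$ of random errors in polynomial time when $v=o(\sqrt n)$. On a fixed binary symmetric channel (BSC), we know of no polynomial-time decoder beyond $v=O(\sqrt n)$, whereas constant rate requires $v\approx n/2$. The comparison made in [2] is therefore worth repeating for efficient algorithms. How weak can the guarantee of such an algorithm be, if it is still to yield an efficient block decoder? Two lines of earlier work bear on this question.

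The first is boosting. The upgrade in [2] uses a sample from the posterior distribution, and the one in [4] ends with a search through a large list, so neither is efficient. However, Abbe and Sandon [4], [6] also amplify a weak estimate of a bit by voting over affine subspaces through it. Pfister [7] recently used Finner's inequality to show that combining all subspaces of a given codimension $t$ is accurate enough for a union bound over the block. His analysis concerns optimal estimates, but one can vote with any estimator. This tolerates an advantage over guessing of roughly $2^{-t/2}$, and it preserves a constant rate only if $t=o(\sqrt n)$. We thus regard an efficient upgrade from advantage $2^{-o(\sqrt n)}$, and in particular from vanishing bit error probability, as implicit in [7]. For advantage $N^{-c}$, this method needs $t$ linear in $n$, and the rate then tends to 0.

The second is the theory of search-to-decision reductions, where the weak task is *detection*: telling a noisy codeword from pure noise. Detection is known to imply decoding for random linear codes [8], [9] and for other random systems of noisy equations [10], [11]. These proofs use the randomness of the code. For an arbitrary fixed code the implication is false, since repeating one coordinate makes a code detectable even above capacity. For RM codes, the easy direction, from decoding to detection, was recently used in [12]. We are not aware of a converse. The standard hybrid argument [13] turns a detector into a bit estimate with advantage of order $1/N$, which is far outside the range of boosting.

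In this paper we amplify any inverse-polynomial advantage, at the cost of lowering the order by $O(\log\log N)$. The length and the channel are unchanged. The decoder multiplies the unknown codeword by random low-degree polynomials and counts some of the resulting votes *negatively*. The signs are chosen so that the dependence of the tally on the channel noise almost cancels. They come from classical Richardson extrapolation. Signed combinations of noisy experiments are used in a similar spirit in population recovery [14] and quantum error mitigation [15].

Section II states the results and derives them from three lemmas. Section III proves the lemmas and gives two extensions. Section IV closes with what remains open.

## II. Main Result

We identify codewords with polynomials $f:\mathbb F_2^n\to\mathbb F_2$ and write $[k]=\{1,\dots,k\}$. Orders are at most $n$, and a code of negative order is $\{0\}$. In a sequence of codes RM$(n,v_n)$, the index $n$ ranges over any infinite set.

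A BMS channel $W$ has an involution of its output alphabet that exchanges $W(\cdot\mid0)$ and $W(\cdot\mid1)$. We write it as $y\mapsto y\oplus1$, and set $y\oplus0=y$. When $f$ is sent, the output is
$$Y=Z\oplus f,$$
where the symbols $Z_x$, $x\in\mathbb F_2^n$, are independent with law $W(\cdot\mid0)$. Let $U$ be the output when a uniformly random word of $\mathbb F_2^N$ is sent. Let $p_W$ be the MAP error probability of one uncoded uniform bit. Then $1-2p_W$ is the total variation distance between $W(\cdot\mid0)$ and $W(\cdot\mid1)$.

Algorithms are randomized and know the code and the channel. Sampling from $W(\cdot\mid0)$, applying the involution and tossing a coin of prescribed bias each count as one step. An algorithm is *efficient* if it takes $\mathrm{poly}(N)$ steps. With $f$ uniform in the code, we compare three kinds of algorithm:

- A *detector* $\mathcal D$ accepts or rejects its input. It has advantage $\varepsilon$ if $\mathbb P(\mathcal D\text{ accepts }Y)-\mathbb P(\mathcal D\text{ accepts }U)\ge\varepsilon$.
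- A *bit decoder* outputs a word $\hat f$. Its error probability $P_{\rm b}$ is the average of $\mathbb P(\hat f(x)\ne f(x))$ over $x$.
- A *block decoder* outputs a word $\hat f$. Its error probability is $P_{\rm B}=\mathbb P(\hat f\ne f)$.

**Theorem 1 (From detection to decoding):** For every $c>0$ there are integers $J_n=3\log_2n+O(1)$ with the following property. Consider codes RM$(n,v_n)$ on BMS channels $W_n$. Assume that there is an efficient algorithm of one of these types:

(a) a detector with advantage $N^{-c}$;

(b) a bit decoder with $P_{\rm b}\le p_{W_n}-N^{-c}$;

(c) a block decoder with $P_{\rm B}\le1-N^{-c}$.

Then RM$(n,v_n-J_n)$ has an efficient block decoder on $W_n$ with $P_{\rm B}\le N^{-c}$ for all large $n$.

For a fixed channel $W$, let $R_{\rm B}(W)$ be the supremum of those $R\in(0,1)$ for which some sequence of RM codes with rates tending to $R$ has an efficient block decoder with $P_{\rm B}\to0$. It is 0 if there is no such $R$. Define $R_{\rm b}(W)$ in the same way with $P_{\rm b}\to0$. Define $R_{\rm d}(W)$ with detectors of advantage $N^{-c}$ for some constant $c$.

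**Corollary 2 (A single threshold):** Let $W$ be a BMS channel with $p_W>0$. Then
$$R_{\rm d}(W)=R_{\rm b}(W)=R_{\rm B}(W).$$
If the rates of a sequence of RM codes tend to some $R\in(R_{\rm B}(W),1)$, then every efficient detector has advantage at most $N^{-\omega(1)}$, and every efficient bit decoder has $P_{\rm b}\ge p_W-N^{-\omega(1)}$.

**Remark 3 (Location of the threshold):** On the erasure channel the threshold equals capacity, by [1] and Gaussian elimination. On the BSC its value is unknown and may be 0. In that case, Corollary 2 says that noisy RM codewords of every constant rate are pseudorandom. Theorem 1 does not assume constant rate or a fixed channel, so it applies wherever the limit of efficient decoding lies.

Theorem 1 also has a consequence that concerns block decoders only.

**Theorem 4 (From low noise to high noise):** Let $0<p<q<1/2$, possibly depending on $n$, and set
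$$m=\left\lceil\frac{\log(1/(2p))}{\log(2-2q)}\right\rceil.\tag{1}$$
Assume that RM$(n,v_n)$ has an efficient block decoder on BSC$(p)$ with $P_{\rm B}\le1/4$. Then RM$(n,\lfloor v_n/m\rfloor-J_n)$ has an efficient block decoder on BSC$(q)$ with $P_{\rm B}\to0$, where $J_n=3\log_2n+O(1)$.

Thus efficient decoding at some order $\Omega(n)$ is possible either for every fixed crossover probability in $(0,1/2)$ or for none. The same holds for order $\omega(\sqrt n)$. Moreover, an efficient decoder at constant rate for $p=2^{-o(\sqrt n)}$ would reach order $\omega(\sqrt n)$ for every fixed $q<1/2$.

The proofs pass through one more kind of algorithm. A *predictor* $\mathcal A$ reads $(Y_x)_{x\ne0}$ and outputs a bit. It has advantage $\varepsilon$ if $\mathbb E(-1)^{\mathcal A(Y)+f(0)}\ge\varepsilon$. The following finite-length statement is the core of the paper.

**Theorem 5 (From one weak bit to the block):** Let $\varepsilon,\delta\in(0,1]$ and set
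$$K=\left\lceil\log_2\frac{4N}{\varepsilon\delta}\right\rceil,\qquad J=3\lceil\log_2K\rceil+7.$$
Let $J\le v\le n$, and let $\mathcal A$ be a predictor with advantage $\varepsilon$ for RM$(n,v)$ on a BMS channel $W$. Then there is a block decoder for RM$(n,v-J)$ on $W$ whose error probability is at most $\delta$ for every transmitted codeword. It calls $\mathcal A$ at most $O(N\varepsilon^{-2}K\log^2K)$ times and takes $N\,\mathrm{poly}(K)$ further steps per call.

The next two lemmas connect Theorem 5 to the other results. Each of their reductions calls the given algorithm once and takes $\mathrm{poly}(N)$ further steps. The first lemma collects standard arguments, and its part (ii) is the hybrid argument of [13].

**Lemma 6 (Weak tasks give predictors):** Consider RM$(n,v)$ on a BMS channel $W$.

(i) A bit decoder with $P_{\rm b}\le p_W-\varepsilon$ gives a predictor with advantage $2\varepsilon$.

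(ii) A detector with advantage $\varepsilon$ gives a predictor with advantage $2\varepsilon/N$.

(iii) If $n\ge4$ and $v\ge3$, a block decoder with $P_{\rm B}\le1-\varepsilon$ gives a detector for RM$(n,v-3)$ with advantage $\varepsilon-2^{-\binom n2}$.

**Lemma 7 (Decoders detect at higher noise):** Let $0<p<q<1/2$ and let $m$ be given by (1). Assume that $n\ge4$ and $w=\lfloor v/m\rfloor\ge2$. A block decoder for RM$(n,v)$ on BSC$(p)$ with $P_{\rm B}\le1/4$ gives a detector for RM$(n,w)$ on BSC$(q)$ with advantage $1/(8m)$.

To motivate the last lemma, take a polynomial $Q$ with $Q(0)=1$, which we call a *mask*. Keep the received symbols where $Q=1$, and replace the others by fresh outputs for the input 0. The result is a channel output for the word $Qf$, whose value at the origin is still $f(0)$. The ideal mask would be the indicator of the origin, since it refreshes all the noise that the predictor sees. Its degree is $n$, but a signed mixture of masks of very small degree can imitate it.

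**Lemma 8 (Signed masks):** Let $K\ge2$ be an integer with $J=3\lceil\log_2K\rceil+7\le n$. There are a number $\Lambda\in[1,2+\ln K]$ and a random pair $(Q,\sigma)$, with $Q\in\mathrm{RM}(n,J)$, $Q(0)=1$ and $\sigma\in\{\pm1\}$, such that the numbers
$$\lambda_S=\Lambda\,\mathbb E\big[\sigma\,\mathbf 1(Q=1\text{ on }S)\big],\qquad S\subseteq\mathbb F_2^n\setminus\{0\},$$
satisfy $\lambda_\emptyset=1$ and $|\lambda_S|\le2^{-K}$ for all $S\ne\emptyset$. The pair can be sampled in $N\,\mathrm{poly}(K)$ steps.

The three lemmas are proved in Section III. We now deduce the theorems from them.

*Proof of Theorem 5:* Fix $f\in\mathrm{RM}(n,v-J)$ and let $Y=Z\oplus f$. We first decode $f(0)$. One *vote* is generated as follows, with all random choices independent.

1. Draw $(Q,\sigma)$ as in Lemma 8, a uniform $g\in\mathrm{RM}(n,v)$, and a fresh copy $Z'$ of the noise.
2. Set $Y^Q_x=Y_x$ if $Q(x)=1$, and $Y^Q_x=Z'_x$ otherwise.
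3. Return $\xi=\sigma\,(-1)^{\mathcal A(Y^Q\oplus g)+g(0)}$.

The decoder generates $M=\lceil8\Lambda^2K/\varepsilon^2\rceil$ votes. It outputs 0 if their sum is positive, and 1 otherwise.

For a vector $z$ of output symbols indexed by $\mathbb F_2^n\setminus\{0\}$, define
$$\phi(z)=\mathbb E(-1)^{\mathcal A(z\oplus g)+g(0)},$$
where the average is over $g$ and the coins of $\mathcal A$. Then $|\phi|\le1$, and $\mathbb E\phi(Z)\ge\varepsilon$ by hypothesis. For $h\in\mathrm{RM}(n,v)$, the substitution $g\mapsto g+h$ gives
$$\phi(z\oplus h)=(-1)^{h(0)}\phi(z).\tag{2}$$

Let $Z^Q$ equal $Z$ where $Q=1$ and $Z'$ elsewhere. Then $Y^Q=Z^Q\oplus Qf$. Since $Qf\in\mathrm{RM}(n,v)$ and $(Qf)(0)=f(0)$, equation (2) yields
$$\mathbb E[\xi\mid Z]=(-1)^{f(0)}\frac{\Psi(Z)}{\Lambda},\qquad\text{where }\ \Psi(Z)=\Lambda\,\mathbb E[\sigma\phi(Z^Q)\mid Z].\tag{3}$$

We claim that $\Psi$ is almost constant. Write $\phi=\sum_S\phi_S$, with $S\subseteq\mathbb F_2^n\setminus\{0\}$, for the Hoeffding (Efron-Stein) decomposition [16, Sec. 8.3]. Here $\phi_\emptyset=\mathbb E\phi(Z)$, the term $\phi_S$ depends only on the variables in $S$ and has mean zero in each of them, and distinct terms are orthogonal.

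For fixed $Q$, averaging $\phi_S(Z^Q)$ over $Z'$ gives $\phi_S(Z)$ if $Q=1$ on $S$, and 0 otherwise. Hence $\Psi=\sum_S\lambda_S\phi_S$, and Lemma 8 gives
$$\mathbb E\big(\Psi(Z)-\mathbb E\phi(Z)\big)^2=\sum_{S\ne\emptyset}\lambda_S^2\,\mathbb E\phi_S^2\le4^{-K}.$$
By Chebyshev's inequality and the choice of $K$,
$$\mathbb P\big(\Psi(Z)<\varepsilon/2\big)\le\frac{4^{1-K}}{\varepsilon^2}\le\frac{\delta}{4N}.$$

Now condition on a value of $Z$ with $\Psi(Z)\ge\varepsilon/2$. The votes are then independent, and by (3) each variable $(-1)^{f(0)}\xi$ has mean at least $\varepsilon/(2\Lambda)$. By Hoeffding's inequality, the decision is wrong with probability at most
$$\exp\left(-\frac{M\varepsilon^2}{8\Lambda^2}\right)\le e^{-K}\le\frac{\delta}{4N}.$$

To decode $f(x)$, apply the same procedure to the received word translated by $x$. This word is a channel output for $f(\cdot+x)$, which has the same degree as $f$. A union bound over the $N$ positions gives error probability at most $\delta$, and the number of calls is $NM$. ∎

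*Proof of Theorem 1:* Let $K$ and $J$ be as in Theorem 5 with $\varepsilon=N^{-c-1}$ and $\delta=N^{-c}$, and put $J_n=J+3$. Since $K=\lceil(2c+2)n+2\rceil$, we have $J_n=3\log_2n+O(1)$. We may assume that $v_n\ge J_n$, as otherwise the code to be decoded is $\{0\}$.

In cases (a) and (b), Lemma 6 gives an efficient predictor with advantage $\varepsilon$ for RM$(n,v_n)$. In case (c), part (iii) gives a detector for RM$(n,v_n-3)$ with advantage $N^{-c}/2$ for large $n$. Part (ii) then gives a predictor with advantage $\varepsilon$ for that code.

In each case, apply Theorem 5. The resulting decoder is efficient. Its guarantee holds for every codeword, so it also holds on the subcode RM$(n,v_n-J_n)$. ∎

*Proof of Corollary 2:* Lowering the order by one changes the rate by $2^{-n}\binom nv=O(n^{-1/2})$. Hence lowering it by $O(\log n)$ preserves the limiting rate. Theorem 1 therefore gives $R_{\rm d}\le R_{\rm B}$ and, since $p_W>0$, also $R_{\rm b}\le R_{\rm B}$. The reverse inequalities follow from Lemma 6(iii) and from $P_{\rm b}\le P_{\rm B}$.

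If the last assertion failed, then (a) or (b) would hold along a subsequence for some $c$. Theorem 1 would then give $R\le R_{\rm B}$, a contradiction. ∎

*Proof of Theorem 4:* Take $J_n$ from Theorem 1 with $c=1$. If $\lfloor v_n/m\rfloor<2$, the code to be decoded is $\{0\}$. Otherwise $m\le n/2$, and for $n\ge4$ Lemma 7 gives an efficient detector with advantage $1/(8m)\ge1/N$. Apply Theorem 1(a). ∎

## III. Proof of Lemmas and Extensions

The masks will be built from sums of $L$ indicators of random subspaces. Such a sum equals 1 at the origin whenever $L$ is odd. Away from the origin, it becomes sparser as $L$ decreases. We therefore extrapolate from odd values of $L$ to $L=0$, using the following weights.

**Lemma 9 (Extrapolation from odd squares):** For $k\in[K]$, let
$$L_k=(2k-1)^2,\qquad c_k=\prod_{l\in[K]\setminus\{k\}}\frac{L_l}{L_l-L_k}.$$
Then $\sum_kc_k=1$ and $\sum_k|c_k|\le2+\ln K$. Moreover, for all $u\ge0$,
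$$\Big|1-\sum_kc_ke^{-uL_k}\Big|\le(4Ku)^K.\tag{4}$$

*Proof:* The $c_k$ are the values at 0 of the Lagrange basis polynomials for the nodes $L_k$, so they sum to 1. The $K$-th derivative of $t\mapsto e^{-ut}$ has absolute value at most $u^K$ on $[0,\infty)$. The remainder formula for Lagrange interpolation therefore bounds the left side of (4) by
$$\frac{u^K}{K!}\prod_kL_k\le\frac{u^K}{K!}\,(2^KK!)^2\le(4Ku)^K.$$

Next, the identity $L_l-L_k=4(l-k)(l+k-1)$ gives
$$|c_k|=\frac{1}{2k-1}\cdot\frac{\prod_{l\in[K]}L_l}{4^{K-1}(K-k)!\,(K+k-1)!}.$$
The product $(K-k)!\,(K+k-1)!$ increases with $k$, so $|c_k|\le c_1/(2k-1)$. Also,
$$c_1=\prod_{l=2}^K\Big(1+\frac1{4l(l-1)}\Big)\le e^{1/4}.$$
Thus $\sum_k|c_k|\le e^{1/4}\big(1+\tfrac12\ln(2K-1)\big)\le2+\ln K$. ∎

*Proof of Lemma 8:* Put $s=2\lceil\log_2K\rceil+6$ and $j=\lceil\log_2K\rceil+1$. Then
$$s+j=J,\qquad2^s\ge64K^2,\qquad2^{j+1}\ge4K.$$
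Let $\Lambda=\sum_k|c_k|$, and make the following independent choices.

- Let $A_1,A_2,\dots$ be uniform $s\times n$ binary matrices. Set $h_l(x)=\mathbf 1(A_lx=0)$, which is a polynomial of degree at most $s$. Let $G_L=h_1+\dots+h_L$, with addition in $\mathbb F_2$.
- Let $H$ be uniform among the polynomials of degree at most $j$ with $H(0)=1$.
- Let $k\in[K]$ be drawn with probability $|c_k|/\Lambda$.

Define
$$Q=H\,G_{L_k},\qquad\sigma=\operatorname{sign}(c_k).$$
Then $\deg Q\le J$, and $Q(0)=1$ because $L_k$ is odd. At most $4K^2$ matrices are used. Both $A_lx$ and $H(x)$ can be tabulated over all $x$ by recursion on the variables, with $O(Ns)$ and $O(Nj)$ operations respectively. This gives the stated running time.

By construction,
$$\lambda_S=\mathbb P(H=1\text{ on }S)\,\sum_kc_k\,\mathbb P(G_{L_k}=1\text{ on }S).\tag{5}$$
In particular, $\lambda_\emptyset=1$. The first factor will be small for large sets, and the second for small nonempty sets.

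Suppose that $|S|\ge2K$. The dual of RM$(n,j)$ has minimum distance $2^{j+1}>2K+1$ [17, Ch. 13]. Hence a uniform codeword of RM$(n,j)$ takes independent uniform values at the origin and at any $2K$ other points. It follows that $\mathbb P(H=1\text{ on }S)\le2^{-2K}$. Since $\Lambda\le2+\ln K\le2^K$, equation (5) gives $|\lambda_S|\le2^{-K}$.

Suppose now that $1\le|S|<2K$. For $T\subseteq S$, let
$$\alpha_T=\mathbb E(-1)^{\sum_{x\in T}h_1(x)}.$$
Each $x\ne0$ has $h_1(x)=1$ with probability $2^{-s}$, so
$$1\ge\alpha_T\ge1-2|T|\,2^{-s}\ge1-\frac1{16K}.$$
Thus $\alpha_T=e^{-u}$ for some $u\in[0,1/(8K)]$, and (4) gives
$$\Big|\sum_kc_k\alpha_T^{L_k}-1\Big|\le2^{-K}.\tag{6}$$

The indicator of the event that $G_L=1$ on $S$ is $\prod_{x\in S}\frac12\big(1-(-1)^{G_L(x)}\big)$. Expanding the product and using the independence of the $h_l$, we get
$$\mathbb P(G_L=1\text{ on }S)=2^{-|S|}\sum_{T\subseteq S}(-1)^{|T|}\alpha_T^L.$$
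Since $S$ is nonempty, $\sum_{T\subseteq S}(-1)^{|T|}=0$. Therefore
$$\sum_kc_k\,\mathbb P(G_{L_k}=1\text{ on }S)=2^{-|S|}\sum_{T\subseteq S}(-1)^{|T|}\Big(\sum_kc_k\alpha_T^{L_k}-1\Big).$$
By (6), this is at most $2^{-K}$ in absolute value. Substituting into (5) completes the proof. ∎

We turn to the reductions between the weak tasks.

*Proof of Lemma 6:* For (i) and (ii), it suffices to predict $f(x)$ from $Y_{\sim x}=(Y_{x'})_{x'\ne x}$, with the stated advantage on average over $x$. Indeed, the predictor can choose $x$ uniformly and translate its input by $x$. Translation preserves the law of $(f,Y)$.

(i) For $b\in\mathbb F_2$, let $e_b(Y_{\sim x})$ be the mean of $(-1)^{\hat f(x)}$ when the decoder receives $Y_{\sim x}$ together with a fresh sample of $W(\cdot\mid b)$ at position $x$. By the total variation bound, $|e_0-e_1|\le2(1-2p_W)$. Hence
$$
\begin{aligned}
1-2\,\mathbb P(\hat f(x)\ne f(x))&=\mathbb E\big[(-1)^{f(x)}e_{f(x)}\big]\\
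&=\mathbb E\Big[(-1)^{f(x)}\,\frac{e_0+e_1}2\Big]+\mathbb E\Big[\frac{e_0-e_1}2\Big]\\
&\le\mathbb E\Big[(-1)^{f(x)}\,\frac{e_0+e_1}2\Big]+1-2p_W.
\end{aligned}
$$
The last expectation is the advantage obtained by filling position $x$ with the channel output of a fresh uniform bit and returning $\hat f(x)$. Its average over $x$ is at least $2(p_W-P_{\rm b})\ge2\varepsilon$.

(ii) List the positions as $x_1,\dots,x_N$. Let $a_i$ be the acceptance probability on the word that agrees with $Y$ in the first $i$ positions and with an independent $U$ in the others. Then $a_N-a_0\ge\varepsilon$.

To predict $f(x_i)$, draw a uniform bit $b$. Run the detector with $Y$ before position $x_i$, a fresh sample of $W(\cdot\mid b)$ at $x_i$, and $U$ after it. Output $b$ if it accepts, and $b+1$ otherwise.

The acceptance probability is $a_{i-1}$ overall and $a_i$ given $b=f(x_i)$. It is therefore $2a_{i-1}-a_i$ given $b\ne f(x_i)$. The advantage is the difference of these two conditional probabilities, namely $2(a_i-a_{i-1})$. Its average over $i$ is at least $2\varepsilon/N$.

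(iii) On input $y$, draw a uniform $g\in\mathrm{RM}(n,v)$ and run the decoder on $y\oplus g$. Accept if its output lies in $g+\mathrm{RM}(n,v-3)$, which is tested by linear algebra.

If $y$ is a channel output for $f\in\mathrm{RM}(n,v-3)$, the decoder returns $f+g$ with probability at least $\varepsilon$. If $y=U$, then $y\oplus g$ is independent of $g$. The acceptance probability is then at most $2^{-d}$, where $d=\binom nv+\binom n{v-1}+\binom n{v-2}$. One of $v,v-1,v-2$ lies in $[2,n-2]$, so $d\ge\binom n2$. ∎

For Lemma 7, we use the word under test as a source of randomness for generating errors. If noisy codewords were indistinguishable from uniform words, we could concentrate the errors step by step on the support of a codeword, and the decoder would keep succeeding. Once the error rate on that support reaches $1/2$, this is impossible.

*Proof of Lemma 7:* Let $\gamma=(2p)^{-1/m}$ and $q'=1-\gamma/2$. By (1), we have $1<\gamma\le2-2q$, so $q\le q'<1/2$. Adding independent errors turns BSC$(q)$ into BSC$(q')$ and preserves the uniform distribution. It therefore suffices to build a detector for BSC$(q')$. Put $p_t=p\gamma^t$, so that $p_0=p$ and $p_m=1/2$.

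Let $F_1,\dots,F_m$ be independent and uniform in RM$(n,w)$. Set $B_0=\mathbb F_2^n$ and
$$B_t=\{x:F_1(x)=\dots=F_t(x)=1\}.$$
For $0\le t\le m$, let $E^{(t)}$ be a binary word whose bits are independent given the $F_i$, with
$$
\mathbb P\big(E^{(t)}_x=1\mid F_1,\dots,F_m\big)=
\begin{cases}
p_t,&x\in B_t,\\
2q'p_{i-1},&x\in B_{i-1}\setminus B_i,\ i\in[t].
\end{cases}
$$
Let $a_t$ be the probability that the decoder returns $g$ on input $g+E^{(t)}$, where $g$ is independent and uniform in RM$(n,v)$. Since $E^{(0)}$ is the noise of BSC$(p)$, we have $a_0\ge3/4$.

To bound $a_m$, condition on $F_1,\dots,F_m$ with $B_m\ne\emptyset$. The product $h=F_1\cdots F_m$ is then a nonzero codeword of RM$(n,v)$, and $E^{(m)}$ is uniform on its support. The map $(g,E^{(m)})\mapsto(g+h,E^{(m)}+h)$ preserves both the joint law and the decoder's input. So the decoder returns $g$ and $g+h$ with equal probability, and it succeeds with probability at most $1/2$.

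The events $\{x\in B_m\}$ are pairwise independent, each with probability $2^{-m}$. Since $m\le n/2$, Chebyshev's inequality gives $\mathbb P(B_m=\emptyset)\le2^{m-n}\le1/4$. Thus $a_m\le5/8$.

On input $y\in\mathbb F_2^N$, the detector draws $t$ uniformly from $[m]$, together with $F_1,\dots,F_{t-1}$ and $g$. It then builds an error word $E$. Outside $B_{t-1}$ it generates the bits as in $E^{(t-1)}$. For $x\in B_{t-1}$ it sets $E_x=y_xb_x$, where the $b_x$ are independent bits of mean $2p_{t-1}\le1$. It accepts if the decoder fails to return $g$ on input $g+E$.

If $y$ is uniform, then $E$ has the law of $E^{(t-1)}$. Suppose instead that $y$ is the output of BSC$(q')$ for a uniform codeword of RM$(n,w)$, and call this codeword $F_t$. Given $F_1,\dots,F_t$, the bits of $E$ are independent. Their mean is $2(1-q')p_{t-1}=p_t$ on $B_t$ and $2q'p_{t-1}$ on $B_{t-1}\setminus B_t$. So $E$ has the law of $E^{(t)}$, and the advantage is
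$$\frac1m\sum_{t=1}^m(a_{t-1}-a_t)=\frac{a_0-a_m}m\ge\frac1{8m}.\qquad∎$$

We end with two remarks, one on the loss in the order and one on message bits.

**Remark 10 (Size of the loss):** The degree in Lemma 8 is optimal up to a constant factor, even if $\Lambda$ is unrestricted. Consider any signed mixture of masks of degree at most $J<n$ with $\lambda_\emptyset=1$. Let $S$ be the set of nonzero points of a subspace of dimension $J+1$. Every mask sums to zero over this subspace and equals 1 at the origin, so $\prod_{x\in S}(1-2Q(x))=-1$ as a real number. Expanding and averaging gives
$$\sum_{\emptyset\ne T\subseteq S}(-2)^{|T|}\lambda_T=-2.$$
If every $|\lambda_T|$ in this sum is at most $2^{-K}$, then $3^{|S|}\ge2^K$, and hence $J\ge\log_2K-2$.

The signs are also necessary. Every mask has at least $2^{n-J}$ ones. With nonnegative weights, some $x\ne0$ therefore has $\lambda_{\{x\}}\ge(2^{n-J}-1)/(N-1)$, and making this polynomially small requires $J=\Omega(n)$. Both bounds concern the masking method only.

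**Remark 11 (Message bits):** Theorem 1 extends to estimators of a single coefficient of the polynomial. Let $v\ge1$, and fix a monomial of degree $k\le v$. Its coefficient in $f$ is $\beta=\sum_{x\in V}f(x)$, where $V$ is the corresponding coordinate subspace of dimension $k$.

The values of $f$ on $V$ are independent and uniform. So the best estimate of $\beta$ from the symbols in $V$ is the parity of their individual MAP decisions. It is correct with probability
$$\pi_k=\tfrac12+\tfrac12(1-2p_W)^{2^k}.$$
We claim that an algorithm which reads all of $Y$ and finds $\beta$ with probability at least $\pi_k+\varepsilon$ gives a detector for RM$(n,v-1)$ with advantage $\varepsilon/n$.

Choose subspaces $\mathbb F_2^n=V_0\supset V_1\supset\dots\supset V_{n-k}=V$, where $V_i$ has codimension $i$. Let $a_i$ be the success probability when the symbols outside $V_i$ are replaced by those of an independent $U$. Then $a_0-a_{n-k}\ge\varepsilon$. On the two cosets of $V_i$ in $V_{i-1}$, the word $f$ has the form $(g,g+h)$. Here $g$ and $h$ are independent uniform polynomials on $V_i$ of degrees at most $v$ and $v-1$.

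On input $y$, the detector draws $i$ uniformly from $[n-k]$ and draws such a $g$. It places a fresh channel output for $g$ on $V_i$, the word $y|_{V_i}\oplus g$ on the other coset, and fresh symbols of $U$ outside $V_{i-1}$. It accepts if the algorithm returns $\sum_{x\in V}g(x)$. The acceptance probability is $a_{i-1}$ when $y$ is a noisy codeword of RM$(n,v-1)$, and $a_i$ when $y=U$. Averaging over $i$ proves the claim.

Consequently, an efficient algorithm that beats $\pi_k$ by $N^{-c}$ on one specified coefficient gives an efficient block decoder for order $v-3\log_2n-O(1)$.

## IV. Conclusions

For RM codes on BMS channels, efficient receivers obey an all-or-nothing law. An inverse-polynomial advantage in detection, in estimating code bits or in estimating one message bit can be turned into reliable block decoding, after lowering the order by $O(\log\log N)$. On the BSC, it follows that a fixed noise level affects the efficiently decodable order only by a constant factor and an additive $O(\log\log N)$.

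Two questions remain open. Unlike the MAP comparison in [2], our reduction does not decode the very same code, and we do not know whether a slightly better channel can replace the loss in order. We also do not know whether the common threshold is positive on the BSC. By Corollary 2, an efficient detector with inverse-polynomial advantage at some constant rate would be enough to show that it is.
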